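# Approximate Feasibility for *p*-Robust Location Problems with Scenario-Dependent Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snyder and Daskin showed that, with two or more scenarios, it is NP-complete to decide whether some set of $P$ facilities costs at most $1+p$ times the optimum in every scenario. We ask how far this requirement must be relaxed to make the problem tractable. We assume that the scenario optima are given and positive, and that each scenario's transportation costs form a metric. Different scenarios may have unrelated metrics.

For two scenarios, we give a randomized polynomial-time algorithm that, on a feasible instance, opens exactly $P$ facilities and meets both cost limits within a factor of $1+2e+\epsilon<6.44+\epsilon$. For $m$ scenarios we find a sharp threshold. For fixed $\epsilon$, opening $(\ln m+O(\ln\ln m))P$ facilities suffices to meet all limits within $1+\epsilon$. With $(\ln m-C\ln\ln m)P$ facilities, where $C$ is an absolute constant and $m$ is large, achieving any constant factor is NP-hard. For the fixed-charge version, the best achievable factor is $(1+o(1))\ln m$ unless P = NP.

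## 1. Introduction

Facilities are usually built before the demands and travel costs they will face are known. Snyder and Daskin [22] proposed minimizing the expected cost over a list of scenarios while keeping the cost in each scenario within a factor $1+p$ of that scenario's optimum. Applied to the $P$-median problem and the uncapacitated fixed-charge location problem, this gives the $p$-SPMP and the $p$-SUFLP. Their main complexity result [22, Proposition 2] is that deciding feasibility of the $p$-SPMP is NP-complete once there are two scenarios. The reduction is from the knapsack problem, and it does not show whether the difficulty survives a relaxation of the constraints.

We study two relaxations: multiplying the cost limits by a common factor, and opening more than $P$ facilities. As in [22], both demands and transportation costs may vary with the scenario. We require the costs within each scenario to be metric.

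The paper has three contributions. First, for two scenarios, a randomized algorithm opens exactly $P$ facilities and comes within $1+2e+\epsilon$ of both cost limits and of the optimal expected cost (Theorem 1). It replaces each scenario's cost by a random upper bound that depends only on that scenario's data. The two bounds can then be controlled together through a single bipartite matching.

Second, we determine the number of facilities needed for $m$ scenarios, up to lower-order terms. Slightly below $P\ln m$ facilities, no constant factor is achievable unless P = NP (Theorem 2). Slightly above, a factor of $1+\epsilon$ is achievable for any fixed $\epsilon>0$ (Theorem 3).

Third, the best factor for the $p$-SUFLP lies between $\ln m-O(\ln\ln m)$ and $\ln m+4$, unless P = NP (Theorem 4).

Section 2 gives definitions and reviews earlier work. Sections 3 and 4 treat the $p$-SPMP with two scenarios and with many, and Section 5 treats the $p$-SUFLP. Section 6 applies the results to minimax regret, and Section 7 concludes.

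## 2. Preliminaries and Literature Review

For a single metric scenario, a recent preprint [18] gives a $(1+2/e+\epsilon)$-approximation for the $P$-median problem, matching the known hardness bound. When several scenarios share one metric, the problem is called robust or socially fair median [3]. That case admits a factor of $O(\log m/\log\log m)$ [15], and a factor of $5+2\sqrt6+\epsilon$ for fixed $m$ [10].

The closest work to ours is by Chakrabarty, Conroy, and Sarkar [6], who let the metric vary. With $P$ facilities, they rule out every finite factor for three scenarios and obtain a constant factor for two. Their constant, which they do not optimize, comes from adapting Swamy's 8-approximation for matroid median [23]. A second scenario can encode a partition matroid. Our factor is below 7.081 [13], the best published ratio we know of even for that special case. Note also that approximating a weighted sum of two scenario costs within $\rho$ guarantees only $2\rho$ in each scenario. Theorem 1 avoids this doubling.

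For an unbounded number of scenarios, [6] observes that logarithmically many times $P$ facilities may be needed. Eisenstat, Mathieu, and Schabanel [8] study fixed-charge location in changing metrics with the costs summed. They give a factor logarithmic in the numbers of customers and scenarios, together with a logarithmic hardness result.

We use the following notation:

- $I$, $J$, and $S$ are the customers, sites, and scenarios. We write $m=|S|$ and assume $1\le P\le|J|$.
- $q_s$ is the probability of scenario $s$, and $h_{is}\ge0$ is the demand of customer $i$ in it.
- $d_s$ is a metric on $I\cup J$, in which distinct points may be at distance zero.
- $c_s(A)=\sum_i h_{is}d_s(i,A)$ is the transportation cost of $A\subseteq J$, where $d_s(i,A)=\min_{j\in A}d_s(i,j)$.
- $z_s^*>0$ is the optimal cost of scenario $s$ alone. As in [22], it is part of the input.
- $B_s=(1+p)z_s^*$ is the cost limit of scenario $s$.

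All data are rational. The algorithms apply unchanged if $p$ depends on $s$.

**Definition 1.** *A set $A\subseteq J$ is $\gamma$-feasible if $c_s(A)\le\gamma B_s$ for every $s\in S$. An instance of the $p$-SPMP is feasible if it has a 1-feasible set of $P$ sites. The least expected cost $\sum_s q_sc_s(A)$ of such a set is denoted* OPT*, with* OPT $=\infty$ *for an infeasible instance.*

## 3. The *p*-SPMP with Two Scenarios

In this section we prove the following result. Let $\alpha=1+2e$.

**Theorem 1.** *Suppose there are two metric scenarios, and let $0<\epsilon\le1$. There is a randomized algorithm, polynomial in the input size and $1/\epsilon$, that either reports failure or returns an $(\alpha+\epsilon)$-feasible set of exactly $P$ sites. On a feasible instance, with probability at least $1/2$, it returns such a set with expected cost at most $(\alpha+\epsilon)$*OPT.

The algorithm is also an infeasibility test, since a feasible instance produces $k$ independent failures with probability at most $2^{-k}$.

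Several ingredients come from earlier work. Randomly shifted geometric radii are used in [13], and paths through intersecting balls in [4]. Joining two metrics by a matching appears in [6]. Exact matching is used to handle several budgets in [19], and a related idea is applied to clustering in [2]. In [4,6,13], the balls are chosen from a fractional solution. We choose them instead by weighted random pivoting, in the style of [1]. The resulting bound is accurate in expectation for *every* fixed set of sites, which allows us to search for an integral solution that meets both limits.

### 3.1. Sampling Balls

Fix a scenario $s$. Put
$$K=\lceil100/\epsilon\rceil,\qquad \theta=1+1/K,\qquad \tau=\theta^K<e.$$
Let $\delta$ be the smallest positive customer–site distance, and draw $\nu$ uniformly from $\{0,\dots,K-1\}$. The *levels* are the number $0$ and the numbers $\delta\theta^\nu\tau^k$ for $k=0,1,\dots$. For $t=0$ or $t\ge\delta$, let $r(t)$ be the smallest level that is at least $t$, and define
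$$F(t)=t+\frac{2\tau}{\tau-1}\,r(t). \tag{1}$$
The function $F$ is strictly increasing, and $F(0)=0$.

**Lemma 1.** *For $t=0$ or $t\ge\delta$, $\mathbb E F(t)\le\alpha\theta t$.*

*Proof.* Assume $t\ge\delta$. Let $k\ge0$ be the least integer with $\delta\theta^k\ge t$, so that $\delta\theta^k\le\theta t$. Then $r(t)=\delta\theta^{k+u}$, where $u=(\nu-k)\bmod K$ is uniform on $\{0,\dots,K-1\}$. Hence
$$\mathbb E\,r(t)\le\theta t\cdot\frac{\tau-1}{K(\theta-1)}=\theta t(\tau-1).$$
It follows that $\mathbb E F(t)\le(1+2\tau\theta)t\le\alpha\theta t$. □

For each customer $i$ with $h_{is}>0$, list the distinct values in $\{0\}\cup\{d_s(i,j):j\in J\}$ as $0=t_0<t_1<\dots<t_{n_i}$. For each $0\le k<n_i$, create an *item* $x=(i,k)$ with ball, level, and weight
$$D_x=\{j\in J:d_s(i,j)\le t_k\},\qquad r_x=r(t_k),\qquad w_x=h_{is}\bigl(F(t_{k+1})-F(t_k)\bigr).$$
The ball may be empty when $k=0$. The weights are positive, and they telescope:
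$$\sum_{k'<k}w_{(i,k')}=h_{is}F(t_k)\qquad(0\le k\le n_i). \tag{2}$$

Call two items *adjacent* if they are equal, or if they have the same level and their balls intersect. Repeat the following step until no items remain. Choose a remaining item with probability proportional to its weight, and call it a *pivot*. Assign to it all remaining adjacent items, including itself, and remove them.

Distinct pivots of the same level have disjoint balls. Let $\omega_x$ be the total weight assigned to $x$, with $\omega_x=0$ if $x$ is not a pivot.

**Lemma 2.** *For every item $x$, $\mathbb E[\omega_x\mid\nu]=w_x$.*

*Proof.* Condition on the history up to a step at which $x$ remains. Let $W$ be the total remaining weight, and let $W_x$ be the remaining weight adjacent to $x$. The expected weight assigned to $x$ in this step is $(w_x/W)W_x$. Adjacency is symmetric, so $x$ is removed in this step with probability $W_x/W$. The first quantity is therefore $w_x$ times the second. Summing over steps gives the result, because $x$ is removed exactly once. □

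### 3.2. Chains

A *chain* for a site $j$ is a possibly empty sequence of pivots $x_1,\dots,x_u$ with strictly increasing levels, such that $j\in D_{x_1}$ and consecutive balls intersect. Given a collection of chains, a pivot is *idle* if it lies on none of them.

**Lemma 3.** *Let $A\subseteq J$ be nonempty, and choose any chain for each site of $A$. Then $c_s(A)\le\sum_{x\text{ idle}}\omega_x$.*

*Proof.* Any two sites in a ball $D_x$ are within $2r_x$ of each other. Along a chain, each level is at most $1/\tau$ times the next. So if $x$ lies on the chain of $j$, every site of $D_x$ is within
$$2r_x(1+\tau^{-1}+\tau^{-2}+\cdots)=\frac{2\tau}{\tau-1}r_x$$
of $j$. Suppose item $(i,k)$ is assigned to this pivot $x$. Then it has level $r_x$, and its ball shares a site with $D_x$. This is true also when the item is $x$ itself, since balls on a chain are nonempty. By (1), $d_s(i,A)\le F(t_k)$.

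Now fix a customer $i$ with positive demand. Let $k$ be the least index for which $(i,k)$ is assigned to a pivot on a chain, and set $k=n_i$ if there is none. In both cases $d_s(i,A)\le F(t_k)$; in the second case this holds because $d_s(i,A)\le t_{n_i}$. The items $(i,k')$ with $k'<k$ are all assigned to idle pivots, and by (2) they weigh at least $h_{is}d_s(i,A)$ in total. Summing over $i$ completes the proof. □

**Lemma 4.** *Fix a nonempty set $O\subseteq J$ before sampling. For every outcome, the sites of $O$ can be given pairwise disjoint chains, in such a way that*
$$\mathbb E\sum_{x\text{ idle}}\omega_x\le\alpha\theta\,c_s(O).$$

*Proof.* Give each pivot whose ball meets $O$ to one site of $O$ in that ball. The balls of the pivots given to $j$ all contain $j$. These pivots therefore have distinct levels, and they form a chain when sorted by level. The idle pivots are exactly those whose balls miss $O$.

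The ball of $(i,k)$ misses $O$ if and only if $t_k<d_s(i,O)$. Lemma 2 and (2) give
$$\mathbb E\Bigl[\sum_{x:\,D_x\cap O=\emptyset}\omega_x\Bigm|\nu\Bigr]=\sum_{x:\,D_x\cap O=\emptyset}w_x=\sum_i h_{is}F(d_s(i,O)).$$
Now apply Lemma 1. □

### 3.3. Matching Formulation

Sample pivots independently for the two scenarios. Form a directed graph whose vertices are the sites, the pivots of both scenarios, $P$ sources, and $P$ sinks. Scenario 2 contributes the following arcs:

- $j\to x$ whenever $j\in D_x$;
- $x\to x'$ whenever $r_x<r_{x'}$ and $D_x\cap D_{x'}\ne\emptyset$;
- an arc from every site and every scenario-2 pivot to every sink.

Scenario 1 contributes the corresponding arcs reversed, with sources in place of sinks. The graph is acyclic. Each source–sink path contains exactly one site, together with one chain for that site in each scenario.

Next form a bipartite graph $\Gamma$. Its left side contains the sources and a copy $v'$ of each site and pivot $v$. Its right side contains the sinks and a second copy $v''$. Each arc gives an edge between its tail on the left and its head on the right. Each site and pivot $v$ also has an edge $v'v''$.

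**Lemma 5.** *Perfect matchings of $\Gamma$ correspond to systems of $P$ vertex-disjoint source–sink paths. A pivot $x$ is idle exactly when the matching contains $x'x''$.*

*Proof.* A perfect matching selects one arc leaving each source and one arc entering each sink. At every other vertex $v$, it either uses $v'v''$ or selects one entering and one leaving arc. The directed graph is acyclic, so the selected arcs form $P$ disjoint paths. Conversely, such paths give a perfect matching once $v'v''$ is added for each unused vertex. □

We use the following result of Mulmuley, Vazirani, and Vazirani [17]. It is stated there for weights 0 and 1, and unary weights reduce to that case by subdividing edges.

**Fact 1.** *Given a graph with nonnegative integer edge weights written in unary and a target value, a randomized polynomial-time algorithm finds a perfect matching of exactly the target weight with probability at least $3/4$, whenever one exists.*

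### 3.4. Algorithm

**Algorithm 1 (TWO-SCENARIO).**

0. Choose a rational $\gamma\in[\alpha+\epsilon/2,\alpha+\epsilon]$, and start an empty list. Perform steps 1 and 2 independently $2(K+1)^2$ times.
1. Sample pivots for both scenarios and build $\Gamma$. Let $n$ be the total number of pivots.
2. For every pair $(b_1,b_2)$ with $b_s\in\{z_s^*\theta^k:k=0,1,\dots\}$ and $b_s\le8B_s$:
   - 2.1 Give each pivot $x$ of scenario $s$ the rounded weight $\min\{\lfloor Kn\omega_x/b_s\rfloor,\ Kn+1\}$.
   - 2.2 Search for a perfect matching in which the idle pivots of each scenario have total rounded weight at most $Kn$. If one is found, add the set of $P$ sites on its paths to the list.
3. Return the $\gamma$-feasible set of least expected cost on the list. If there is none, report failure.

*Proof of Theorem 1.* We first implement step 2.2. The total rounded weight of either scenario is less than $M=n(Kn+1)+1$. Give the edge $x'x''$ the rounded weight of $x$, multiplied by $M$ if $x$ belongs to scenario 2, and give all other edges weight zero. Apply Fact 1 to each target $a_1+Ma_2$ with $0\le a_1,a_2\le Kn$. The numbers of items, targets, and pairs $(b_1,b_2)$ are polynomial in the input size and $1/\epsilon$, as are all bit lengths.

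Fix any 1-feasible set $O$ of $P$ sites. By Lemma 4 and Markov's inequality, its chains leave idle weight at most $\alpha\theta^2c_s(O)$ in scenario $s$ with probability at least $1-1/\theta=1/(K+1)$. The scenarios are sampled independently, so both bounds hold with probability at least $(K+1)^{-2}$. They therefore hold in some repetition with probability at least $1-e^{-2}$.

Consider such a repetition. Since $z_s^*\le c_s(O)\le B_s$ and $\alpha\theta^3<8$, step 2 tries a pair with
$$\alpha\theta^2c_s(O)\le b_s\le\alpha\theta^3c_s(O)\qquad(s=1,2).$$
By Lemma 5, the chains of $O$ give a matching that satisfies the condition in step 2.2. With probability at least $3/4$, the search finds some matching that satisfies it. Let $A$ be its set of sites.

No idle pivot of this matching has rounded weight $Kn+1$, and taking a floor loses less than one unit per pivot. The true idle weight in scenario $s$ is thus at most $(Kn+n)b_s/(Kn)=\theta b_s$. Lemma 3 gives
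$$c_s(A)\le\alpha\theta^4c_s(O)\le(\alpha+\epsilon/2)\,c_s(O)\qquad(s=1,2), \tag{3}$$
where we used $\theta^4\le1+5/K$. Hence the list contains a set satisfying (3) with probability at least $\frac34(1-e^{-2})>\frac12$. Taking $O$ to be optimal proves the theorem. □

## 4. The *p*-SPMP with Many Scenarios

With three or more scenarios, additional facilities are unavoidable [6]. In this section we determine how many are needed when $m$ is large.

### 4.1. Complexity

**Theorem 2.** *There are constants $C$ and $m_0$ with the following property. For every fixed $m\ge m_0$ and $\gamma\ge1$, it is NP-hard to distinguish feasible $m$-scenario instances of the $p$-SPMP from instances with no $\gamma$-feasible set of at most $(\ln m-C\ln\ln m)P$ sites. This holds with $p=0$, demands in $\{0,1\}$, and every $d_s$ an ultrametric.*

The proof adapts Feige's set cover reduction [9], with parameters like those of Trevisan [24]; see also [16]. We give the details because we need an extra property. The elements must split into few classes, each of which meets every set at most once. We start from the standard label cover theorem, obtained by applying parallel repetition [20] to the regular formulas of [9].

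**Fact 2.** *There is a constant $c>0$ such that the following problem is NP-hard for every fixed $\ell\ge1$. The input is a bipartite graph $(U,V,E)$ with degree $3^\ell$ on $U$ and $5^\ell$ on $V$, and maps $\pi_{uv}:[7^\ell]\to[2^\ell]$ for $uv\in E$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. One must distinguish instances in which some labeling satisfies every edge from those in which none satisfies more than a fraction $2^{-c\ell}$.*

*Proof of Theorem 2.* Let $\beta\ge2$ be an integer, and put
$$k=\beta^2,\qquad t=k(\beta+1),\qquad \eta=\frac1{(\beta+1)t^2k^2}.$$
Choose $\ell=O(\log\beta)$ so that $2^{-c\ell}<\eta$ and $5^\ell\ge k$.

*Groups.* Identify the neighbors of each $v\in V$ with the field of order $5^\ell$, and fix distinct field elements $\xi_1,\dots,\xi_k$. For all field elements $a$ and $b\ne0$, form a *group* $(v;u_1,\dots,u_k)$ with members $u_i=a+b\xi_i$. In a uniformly random group, each member is uniform on $U$. Given $v$, any two positions hold a uniform pair of distinct neighbors of $v$.

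Each $u$ belongs to fewer than $k15^\ell$ groups. We can therefore color the groups greedily with $k^215^\ell$ colors so that groups with a common member have different colors.

*Partitions.* We need a set $Z$ and maps $\phi_\sigma:Z\to[k]$, for $\sigma\in[2^\ell]$, with the following property. For any collection of at most $t$ pairs $(\sigma,i)$ with distinct first coordinates, some $z\in Z$ has $\phi_\sigma(z)\ne i$ for all of them.

For random maps, a given $z$ works with probability at least $(1-1/k)^t\ge e^{-t/(k-1)}\ge e^{-\beta-2}$. There are at most $(k2^\ell+1)^t$ collections. A union bound shows that the maps exist as soon as $|Z|>e^{\beta+2}t\ln(k2^\ell+1)$. We take the least such size, which is a constant, and find the maps by exhaustive search.

*The instance.* The sites are the pairs $(u,a)\in U\times[7^\ell]$, and $P=|U|$. The customers are the pairs $(g,z)$, where $g=(v;u_1,\dots,u_k)$ is a group and $z\in Z$. Site $(u_i,a)$ *covers* $(g,z)$ if $\phi_{\pi_{u_iv}(a)}(z)=i$.

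There is one scenario for each color in use and each $z\in Z$. In it, the customers $(g,z)$ with $g$ of that color have demand 1, and all others have demand 0. Let $n_s$ be the number of customers with demand 1, so that $1\le n_s\le P$. Each site covers at most one of them. Place each of these customers in a block with the sites covering it, and place every other point in a block by itself. Distinct points have distance 1 within a block and distance $M>\gamma P$ across blocks. This is an ultrametric.

*Satisfiable case.* Suppose a labeling satisfies every edge. Open the $P$ sites given by the labels on $U$. If $v$ has label $\sigma$, then $(g,z)$ is covered by the site at $u_i$ for $i=\phi_\sigma(z)$. Every scenario thus has cost $n_s$.

In particular, if some customer is covered by no site at all, we can recognize the label cover instance as unsatisfiable. We may exclude this case. Then $z_s^*=n_s$ whether or not the instance is satisfiable, so the reduction supplies the correct scenario optima. In the satisfiable case the instance is feasible with $p=0$.

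*Unsatisfiable case.* Suppose a set $A$ of at most $\beta P$ sites covers every customer, and let $A_u=\{a:(u,a)\in A\}$. For a random group, $\mathbb E\sum_i|A_{u_i}|\le k\beta$. So at least a fraction $1/(\beta+1)$ of the groups have $\sum_i|A_{u_i}|\le t$. In each such group, the partition property forces positions $i\ne i'$ and labels $a\in A_{u_i}$, $a'\in A_{u_{i'}}$ with $\pi_{u_iv}(a)=\pi_{u_{i'}v}(a')$.

Label each $u$ independently and uniformly from $A_u$, or arbitrarily if $A_u$ is empty. Two random distinct positions of a random group then have equal projected labels with probability at least $\eta$. The same bound holds for two independent random neighbors of a random $v$, since a neighbor agrees with itself. Label each $v$ with the projected label of a random neighbor. The expected fraction of satisfied edges is at least $\eta>2^{-c\ell}$, a contradiction.

Every set of at most $\beta P$ sites therefore leaves some customer uncovered. It pays at least $M>\gamma z_s^*$ in that customer's scenario.

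*Parameters.* The number of scenarios is at most $k^215^\ell|Z|\le e^\beta\beta^{C'}$ for an absolute constant $C'$. For large $m$, take $\beta=\lfloor\ln m-C'\ln\ln m\rfloor$ and duplicate scenarios until there are exactly $m$. With $C=C'+2$, we have $\beta-1\ge\ln m-C\ln\ln m$. □

### 4.2. Formulation

For a trial bound $Q>0$ on the expected cost, consider the linear relaxation
$$\sum_jY_{ijs}=1,\qquad 0\le Y_{ijs}\le X_j\le1\qquad\forall i,j,s, \tag{4}$$
$$\sum_jX_j=P,\qquad T_s\le B_s\quad\forall s,\qquad\sum_sq_sT_s\le Q, \tag{5}$$
where $T_s=\sum_{i,j}h_{is}d_s(i,j)Y_{ijs}$. The next lemma is the standard filtering argument [14,21], applied to each scenario.

**Lemma 6.** *Let $(X,Y)$ satisfy (4), and let $0<\lambda<1$. In polynomial time one can find radii $\rho_{is}\in\{d_s(i,j):j\in J\}$ and a family $\mathcal B$ of subsets of $J$ such that:*

*(a) each member of $\mathcal B$ has $X$-value at least $1-\lambda$, and each site lies in at most $m$ members;*

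*(b) $\sum_ih_{is}\rho_{is}\le T_s/\lambda$ for every $s$;*

*(c) if $A$ meets every member of $\mathcal B$, then $d_s(i,A)\le3\rho_{is}$ for all $i$ and $s$.*

*Proof.* Let $\rho_{is}$ be the least radius at which the $d_s$-ball of sites around $i$ has $X$-value at least $1-\lambda$. More than $\lambda$ of the assignment of $i$ is at distance $\rho_{is}$ or greater, which gives (b).

In each scenario, scan these balls by increasing radius, keeping a ball if it is disjoint from those already kept in that scenario. Let $\mathcal B$ consist of all kept balls. Then (a) holds. Every ball meets a kept ball of the same scenario with no larger radius, which gives (c). □

### 4.3. Cutting-Plane Algorithm

**Theorem 3.** *Suppose there are $m$ metric scenarios. Let $0<\epsilon\le1$ and $L=\lceil\ln(8m/\epsilon)\rceil$. A deterministic polynomial-time algorithm either proves that the $p$-SPMP instance is infeasible or returns a $(1+\epsilon)$-feasible set of at most $(L+\ln L+5)P$ sites with expected cost at most $(1+\epsilon)$*OPT.

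Meeting the members of $\mathcal B$ takes about $P\ln m$ sites, and removing the excess costs could take as many again. We make the same sites do both jobs. The proof combines truncated objectives [12], Wolsey's covering inequalities [25], and the round-or-cut method [5].

*Proof.* Set $\lambda=1/L\le1/3$. Fix $Q$ and a point $(X,Y)$ satisfying (4) and (5), and apply Lemma 6. With the convention $d_s(i,\emptyset)=\infty$, define
$$\hat c_s(A)=\sum_ih_{is}\min\{d_s(i,A),3\rho_{is}\}.$$
Introduce an extra index 0 with $\hat c_0=\sum_sq_s\hat c_s$ and $B_0=Q$, and let
$$G(A)=\sum_{s\in S\cup\{0\}}\max\{0,\ \hat c_s(A)/B_s-1\}.$$

*Valid inequalities.* Let $O$ be a 1-feasible set of $P$ sites with expected cost at most $Q$. We claim that, for every $A\subseteq J$, the incidence vector of $O$ satisfies
$$\sum_jX_j\bigl(G(A)-G(A\cup\{j\})\bigr)\ge G(A). \tag{6}$$
Consider the term of $G(A)$ with index $s$, and call its value $v$. Let $g_j=(\hat c_s(A)-\hat c_s(A\cup\{j\}))/B_s\ge0$. Each customer's saving from adding all of $O$ is attained by a single site of $O$. Hence
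$$\sum_{j\in O}g_j\ge\frac{\hat c_s(A)-\hat c_s(A\cup O)}{B_s}\ge v,$$
because $\hat c_s(A\cup O)\le B_s$. Adding $j$ lowers the term by $\min\{v,g_j\}$, and these amounts also sum to at least $v$ over $j\in O$. This proves (6).

*Greedy rounding.* Let $N(A)$ be the number of members of $\mathcal B$ that $A$ misses, and put
$$\Phi(A)=G(A)/\epsilon+N(A)/P.$$
Lemma 6 and (5) give
$$\Phi(\emptyset)\le\frac{3(m+1)}{\lambda\epsilon}+\frac m{1-\lambda}\le\frac{7m}{\lambda\epsilon}\le Le^L.$$

Start with $A=\emptyset$. At each step, if $X$ violates (6) for the current $A$, stop and report that inequality. Otherwise, (6) and Lemma 6(a) imply
$$\sum_jX_j\bigl(\Phi(A)-\Phi(A\cup\{j\})\bigr)\ge(1-\lambda)\Phi(A).$$
Since $\sum_jX_j=P$, adding the best site multiplies $\Phi$ by at most $1-(1-\lambda)/P$. We add that site and continue.

If no inequality is reported, then $\Phi(A)\le1$ after $\lceil P(L+\ln L)/(1-\lambda)\rceil$ steps. At this point $G(A)\le\epsilon$ and $N(A)\le P$. Add one site from each missed member of $\mathcal B$. By Lemma 6(c), the true costs of the resulting set equal its capped costs. The set is therefore $(1+\epsilon)$-feasible, and its expected cost is at most $(1+\epsilon)Q$. Its size is at most
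$$P\Bigl(L+\ln L+\frac{L+\ln L}{L-1}\Bigr)+1+P\le(L+\ln L+5)P.$$

*Finding a point that can be rounded.* Consider the polytope defined by (4), (5), and all inequalities (6), taken over all sets $A$ and all choices of radii among the input distances. Its constraints have polynomial bit length. Given any point, we can in polynomial time either exhibit a violated constraint or produce the desired set. The ellipsoid method [11] therefore ends in polynomial time, either with such a set or with the conclusion that the polytope is empty. Emptiness implies OPT $>Q$.

Finally, compute an integer $\Delta$ of polynomial bit length such that every expected cost is a multiple of $1/\Delta$. Begin with $Q$ equal to $\sum_sq_sB_s$ rounded up to such a multiple; this is the *a priori* bound of [22]. If the polytope is empty, the instance is infeasible. Otherwise, bisection over multiples of $1/\Delta$ finds a successful value $Q$ with OPT $>Q-1/\Delta$, and hence with $Q\le$ OPT. □

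## 5. The *p*-SUFLP

In the $p$-SUFLP there is no limit on the number of sites, and site $j$ has a scenario-independent fixed cost $f_j\ge0$. Definition 1 carries over, with $\sum_{j\in A}f_j+c_s(A)$ as the cost in scenario $s$. The tools of Section 4 give a threshold for this problem as well. Let $H_m=1+\frac12+\dots+\frac1m\le\ln m+1$.

**Theorem 4.** *(a) For the $p$-SUFLP with $m$ metric scenarios, a deterministic polynomial-time algorithm either proves infeasibility or returns an $(H_m+3)$-feasible set with expected cost at most $(H_m+3)$*OPT.

*(b) For every fixed $m\ge m_0$, with $p$ part of the input, it is NP-hard to distinguish feasible instances from instances with no $(\ln m-C\ln\ln m)$-feasible set.*

*Proof.* (a) Minimize $\sum_jf_jX_j+\sum_sq_sT_s$ subject to (4) and $\sum_jf_jX_j+T_s\le B_s$ for all $s$. If this linear program is infeasible, so is the instance. Otherwise, apply Lemma 6 with $\lambda=3/(H_m+3)$.

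The vector $X/(1-\lambda)$ fractionally covers $\mathcal B$, and each site covers at most $m$ members. For such a system, the greedy algorithm finds a cover costing at most $H_m$ times any fractional cover [7]. Its fixed cost is thus at most $(H_m+3)\sum_jf_jX_j$. By Lemma 6(b) and (c), its transportation cost in scenario $s$ is at most $3T_s/\lambda=(H_m+3)T_s$.

(b) Use the instance from the proof of Theorem 2, keeping the notation $P=|U|$. Give every site the fixed cost $f=|I|$, and take $M>\beta P(P+1)f$. Then $z_s^*=n_s(f+1)$. Let $n_*=\min_sn_s$, and define $p\ge0$ by
$$1+p=\frac{Pf+n_*}{n_*(f+1)}.$$
The resulting limits satisfy $Pf+n_s\le B_s\le P(P+1)f$. In the satisfiable case, the $P$ sites given by the labeling are therefore 1-feasible.

In the unsatisfiable case, a $(\beta-1)$-feasible set cannot pay $M$, so it covers every customer and has more than $\beta P$ sites. Its cost exceeds $\beta Pf$ in every scenario. A scenario with $n_s=n_*$ has $B_s\le(P+1)f$, and $\beta P/(P+1)\ge\beta-1$ because $P\ge k\ge\beta$. This is a contradiction. □

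## 6. The Minimax Regret Problem

Snyder and Daskin [22] use repeated feasibility tests as a heuristic for minimax relative regret. Our results give worst-case guarantees for this problem. Let $R(A)$ be the largest ratio, over all scenarios $s$, of the cost of $A$ to $z_s^*$. Thus $R(A)$ is one plus the maximum relative regret. The guarantees below concern $R$, not the regret itself.

**Corollary 1.** *Assume metric scenarios with given positive optima. For the two-scenario $P$-median problem, $\min R$ can be approximated within $1+2e+\epsilon$ in randomized polynomial time. For the $m$-scenario fixed-charge problem, it can be approximated within $H_m+3$, while approximating it within $\ln m-C\ln\ln m$ is NP-hard for $m\ge m_0$.*

*Proof.* For the first claim, choose $p$ large enough that every set of $P$ sites is 1-feasible. Run Algorithm 1 and select the listed set with the least $R$. The bound follows from (3), applied to a minimax solution $O$.

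For the second claim, treat $p$ as a variable in the linear program of Theorem 4(a), minimize it, and round as before. The hardness statement follows from Theorem 4(b). □

## 7. Conclusions

We have strengthened the NP-completeness result of [22] to quantitative statements about approximate feasibility for metric scenarios. Two unrelated metrics can be served by exactly $P$ facilities within $1+2e+\epsilon$ of both cost limits. For many scenarios, the number of facilities has a sharp threshold at $P\ln m$, across which the achievable cost factor falls from unbounded to nearly one.

Two questions remain open. We have not shown that $1+2e$ is optimal, and the best lower bound we know is the factor $1+2/e$ inherited from a single scenario. Also, the thresholds in Theorems 2–4 are determined only up to an additive $O(\ln\ln m)$ term.
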